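# An Elementary Proof of the Sampling Inequalities for Infinitely Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rieger and Zwicknagl bounded an infinitely smooth function and its derivatives by its values on a discrete set, up to a term that is exponentially small in the fill distance. We derive their inequalities from a univariate formula for numerical differentiation whose nodes are the square numbers. The proof needs no covering of the domain, no Bramble–Hilbert lemma, no polynomial reproduction and no Markov inequality. It improves the explicit constants and does not require a Lipschitz boundary. The same formula yields their faster rates for cubes, now for derivatives as well and on every bounded domain with a cone condition.

**Keywords:** scattered data, fill distance, numerical differentiation, exponential convergence, kernel interpolation

**Classification:** 41A17, 41A25, 41A63, 65D25

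## 1 Introduction

A function that is small at closely spaced points can be large between them only if its derivatives are large. Sampling inequalities measure this effect, and they become error bounds when applied to the residual of a reconstruction method. For a fixed order of smoothness they give algebraic rates [6, 8, 14]. Our subject is infinite smoothness.

Throughout, $\Omega\subset\mathbb R^d$ is bounded and open and satisfies an interior cone condition with radius $R$ and angle $\phi\in(0,\pi/2]$. That is, each $x\in\Omega$ has a unit vector $\xi(x)$ with
$$K(x):=\{x+ry:\ |y|=1,\ y\cdot\xi(x)\ge\cos\phi,\ 0\le r\le R\}\subset\Omega .$$
We put $\sigma:=\sin\phi/(1+\sin\phi)\le 1/2$. A finite set $X\subset\Omega$ has fill distance $h=\sup_{x\in\Omega}\min_{z\in X}|x-z|$. We only use that $X$ is then *$h$-dense*, meaning that it meets every closed ball of radius $h$ contained in $\Omega$.

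Let $\mathcal H(\Omega)$ be a normed space of smooth real functions such that, for some $1\le p<\infty$, $C_E>0$ and $s\in\mathbb R$,
$$\|u\|_{W_p^k(\Omega)}\le C_E^k\,k^{sk}\,\|u\|_{\mathcal H(\Omega)}\qquad\text{for all }k\in\mathbb N,\ u\in\mathcal H(\Omega).\tag{1}$$
The main theorem of Rieger and Zwicknagl [10, Theorem 3.5] says that, if $\Omega$ also has a Lipschitz boundary and $h$ is small,
$$\|D^\alpha u\|_{L_q(\Omega)}\le\omega(h)\|u\|_{\mathcal H(\Omega)}+C_2h^{-|\alpha|}\|u\|_{\ell_\infty(X)}.$$
Here $\omega(h)=e^{C\log(h)/\sqrt h}$ for $s<1$, with $C$ independent of $d$ and $\alpha$, and $\omega(h)=e^{-C/h^{1/(1+s)}}$ for $s\ge1$. For cubes and $\alpha=0$ they obtain the faster rates $e^{C\log(h)/h}$ and $e^{-C/h^{1/s}}$, at the price of an exponentially large factor in the discrete term [10, Theorem 4.5]. Later work treats further kernels [4] and data that cluster near the boundary [11].

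The proof in [10] follows [8]. It covers $\Omega$ by small star-shaped sets, as in Duchon [1], and approximates $u$ on each by an averaged Taylor polynomial. These polynomials are controlled by Wendland's polynomial reproduction [13], which rests on Markov's inequality and the Hahn–Banach theorem. The local bounds are then summed, with the dependence on $k$ tracked at every stage. For cubes, a multivariate polynomial inequality of Madych and Nelson [5, Lemma 1] is needed in addition.

We use none of these tools. Losing $d$ derivatives in (1) merely changes $C_E$, so we may work with supremum norms, and there is nothing to sum. We join a point $x$ to a nearby data point by a segment. A difference formula shows that $u$ changes along this segment by at most $\frac12\sup_\Omega|u|$ plus a small remainder, and the first of these terms is absorbed into the left-hand side.

Sections 2 and 3 prove the main theorem, with the standard Sobolev embedding supplied in the appendix. Section 4 proves and extends the theorem for cubes, and Section 5 gives an application. The intermediate $W_p^k$ estimates of [10] and their $\ell_q(X)$ variant are bypassed, and we do not reprove them.

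Several ideas come from earlier work. Absorption by means of a nearby data point is the norming set argument for polynomials [3, 13], and a relative for bandlimited functions appears in [9]. Here it is applied to $u$ itself. Lemma 2.1 is an inequality of the classical Landau–Kolmogorov–Gorny type [2], whose link with differentiation formulas is well known [12]. Its weights are those of the central difference formula for a second derivative. The coupling of $k$ to $h$ is taken from [5, 10]. In Section 4, locating the maximum of a weighted polynomial is a familiar device [7], and so is the passage from polynomials to smooth functions by Taylor's formula [5, 15]. What we add is the short route from these elementary ideas to the full theorems.

## 2 Estimates on Intervals

We differentiate an interpolating polynomial at its leftmost node. For quadratically spaced nodes, the absolute sum of the resulting weights is bounded independently of the degree.

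**Lemma 2.1** *Let $k\ge2$, $I=[0,14k^2]$, and let $f\in C^k(I)$ be real. Then*
$$2|f'(t)|\le\|f\|_{L_\infty(I)}+14^kk!\,\|f^{(k)}\|_{L_\infty(I)}\qquad\text{for }0\le t\le1 .$$

**Proof:** Put $n=k-1$. Let $P=\sum_{j=0}^nf(t_j)L_j$ be the Lagrange interpolant at the nodes $t_j=t+14j^2\in I$. For $1\le j\le n$,
$$|L_j'(t)|=\frac1{14j^2}\prod_{\substack{1\le i\le n\\ i\ne j}}\frac{i^2}{|i-j|\,(i+j)}=\frac1{7j^2}\cdot\frac{(n!)^2}{(n-j)!\,(n+j)!}\le\frac1{7j^2}.$$
Here the products of $i^2$, $|i-j|$ and $i+j$ are $(n!/j)^2$, $(j-1)!\,(n-j)!$ and $(n+j)!/(2j\cdot j!)$, respectively. Since $\sum_{j=0}^n L_j'=0$,
$$|P'(t)|=\Big|\sum_{j=1}^nL_j'(t)\big(f(t_j)-f(t)\big)\Big|\le\frac27\cdot\frac{\pi^2}6\|f\|_{L_\infty(I)}\le\frac12\|f\|_{L_\infty(I)}.$$
The interpolation error at $r\in I$ is at most $\|f^{(k)}\|_{L_\infty(I)}\prod_{j=0}^n|r-t_j|/k!$. Dividing by $|r-t|$ and letting $r\to t$, we get
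$$|f'(t)-P'(t)|\le\frac{14^n(n!)^2}{k!}\|f^{(k)}\|_{L_\infty(I)}\le\frac{14^kk!}2\|f^{(k)}\|_{L_\infty(I)}.\qquad\square$$

## 3 Estimates on Domains with a Cone Condition

Fix an order of differentiation $m\in\mathbb N_0$. For smooth $u$ we write, in terms of directional derivatives,
$$M_j:=\sup\{|\partial_{v_1}\cdots\partial_{v_j}u(x)|:\ x\in\Omega,\ |v_1|=\dots=|v_j|=1\},\qquad N_k:=\max_{k\le j\le k+m}M_j .$$
For $u\in\mathcal H(\Omega)$, Sobolev's embedding (Lemma A.1) shows that all $M_j$ are finite and that
$$N_k\le A^kk^{sk}\|u\|_{\mathcal H(\Omega)}\qquad(k\in\mathbb N),\tag{2}$$
where $A$ depends only on $d,p,R,\phi,m,s$ and $C_E$.

We need one geometric fact. Let $B_x(\rho)$ be the closed ball with radius $\rho$ and center $x+\rho\,\xi(x)/\sin\phi$. It is inscribed in the infinite cone that extends $K(x)$. Hence every $z\in B_x(\rho)$ satisfies
$$|z-x|\le\rho/\sigma\qquad\text{and}\qquad x+t(z-x)\in\Omega\quad\text{for }0\le t\le\sigma R/\rho .\tag{3}$$

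**Theorem 3.1** *Let $k\ge2$ and $0<h\le1$ satisfy $14k^2h\le\sigma R$, and put $\tau:=k!\,(14h/\sigma)^k$. For every $u\in\mathcal H(\Omega)$,*
$$h^mM_m\le\max\{M_0,\ \tau N_k\}.\tag{4}$$
*If $X\subset\Omega$ is $h$-dense, then also*
$$M_0\le2\|u\|_{\ell_\infty(X)}+\tau N_k .\tag{5}$$

**Proof:** Let $x\in\Omega$ and $z\in B_x(h)$. By (3), the function $f(t):=u(x+t(z-x))$ is defined on $[0,14k^2]$, with $|f|\le M_0$ and $|f^{(k)}|\le(h/\sigma)^kM_k$. Lemma 2.1 gives
$$|f'(t)|\le\tfrac12(M_0+\tau M_k)\qquad(0\le t\le1).\tag{6}$$

If $X$ is $h$-dense, we can choose $z\in X$, because $B_x(h)\subset\Omega$. Then $f(0)=u(x)$ and $f(1)=u(z)$, so
$$|u(x)|\le\|u\|_{\ell_\infty(X)}+\tfrac12(M_0+\tau M_k).$$
Taking the supremum over $x$ and subtracting $\frac12M_0$ proves (5).

For (4), let $z$ range over $B_x(h)$. The numbers $f'(0)=\nabla u(x)\cdot(z-x)$ fill an interval of length $2h|\nabla u(x)|$, so one of them has modulus at least $h|\nabla u(x)|$. Thus (6) gives $hM_1\le\frac12(M_0+\tau M_k)$. The same argument applies to each $\partial_{v_1}\cdots\partial_{v_j}u$. As $h\le1$, it yields
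$$h^{j+1}M_{j+1}\le\tfrac12\big(h^jM_j+\tau M_{k+j}\big)\le\max\{h^jM_j,\ \tau N_k\}\qquad(0\le j<m),$$
and (4) follows by induction. $\square$

To obtain the main theorem, it remains to choose $k$.

**Theorem 3.2** *Assume (1), and let $\alpha\in\mathbb N_0^d$ and $1\le q\le\infty$. There are $C,h_0>0$, depending only on $d,p,q,R,\phi,\operatorname{vol}(\Omega),\alpha,s$ and $C_E$, such that*
$$\|D^\alpha u\|_{L_q(\Omega)}\le\omega(h)\|u\|_{\mathcal H(\Omega)}+2\operatorname{vol}(\Omega)^{1/q}\,h^{-|\alpha|}\|u\|_{\ell_\infty(X)}$$
*for all $h\le h_0$, all $h$-dense $X\subset\Omega$ and all $u\in\mathcal H(\Omega)$, where*
$$\omega(h)=\begin{cases}e^{C\log(h)/\sqrt h}&\text{if }s=1-\epsilon<1,\\[2pt] e^{-C/h^{1/(1+s)}}&\text{if }s\ge1.\end{cases}$$
*In the first case one can take $C=\epsilon\sqrt{\sigma R}/8$, which depends only on $\epsilon$, $\phi$ and $R$.*

**Proof:** Put $m=|\alpha|$, $V=\operatorname{vol}(\Omega)^{1/q}$ and $A_1=14A/\sigma$. We combine (4), (5) and (2), and use $k!\le k^k$. Whenever $k\ge2$, $h\le1$ and $14k^2h\le\sigma R$, this gives
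$$\|D^\alpha u\|_{L_q(\Omega)}\le VM_m\le Vh^{-m}\big(A_1hk^{1+s}\big)^k\|u\|_{\mathcal H(\Omega)}+2Vh^{-m}\|u\|_{\ell_\infty(X)}.\tag{7}$$

If $s=1-\epsilon$, take $k=\lfloor\sqrt{\sigma R/(14h)}\rfloor$. Then $A_1hk^{1+s}\le ARk^{-\epsilon}$, so the logarithm of the first coefficient in (7) is at most
$$\log(Vh^{-m})+k\log(AR)-\epsilon k\log k=\Big(\frac{\epsilon\sqrt{\sigma R}}{2\sqrt{14}}+o(1)\Big)\frac{\log h}{\sqrt h}\qquad(h\to0).$$
Since $2\sqrt{14}<8$ and $\log h<0$, the claim holds for small $h$.

If $s\ge1$, put $b=\min\{\sigma R/14,\ 1/(eA_1)\}$ and take $k=\lfloor(b/h)^{1/(1+s)}\rfloor$. Then $hk^2\le hk^{1+s}\le b$. For small $h$, therefore, (7) applies and its first coefficient is at most $Vh^{-m}e^{-k}$. The claim follows with $C=\frac12b^{1/(1+s)}$.

In both cases the threshold $h_0$ depends only on $V,m,A,\sigma,R$ and $s$. $\square$

**Remark 3.3** Theorem 3.2 contains [10, Theorem 3.5] with its stated constants. The exponent there is $C=\epsilon\sqrt{C_{\min}}/4$, and the definition of $C_{\min}$ gives $C_{\min}\le\sigma^2R/16$. So that constant is at most $\epsilon\sigma\sqrt R/16$, which is smaller than ours. For $q=\infty$ the factor $C_2$ there equals $2$. For $q<\infty$, the number $(C_2/2)^q$ bounds the number of covering sets times the $d$-th power of their largest diameter, so $C_2\ge2\operatorname{vol}(\Omega)^{1/q}$.

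The version for star-shaped domains [10, Theorem 2.6] is covered too. Its constant $C$ is at most $\epsilon\sqrt{\sigma R}/8$, and in our proof $V$ may be replaced by $\operatorname{diam}(\Omega)^{d/q}$.

## 4 Faster Rates on Cubes and General Domains

So far $k$ has been limited to the order $h^{-1/2}$. We now reach the order $h^{-1}$ by allowing a large factor in the discrete term. We need two facts about univariate polynomials. The first is a consequence of Lemma 2.1, and the second is a crude form of Chebyshev's growth estimate.

**Lemma 4.1** *Let $k\ge2$ and let $g$ be a real polynomial of degree less than $k$.*

1. *If $|g|\le|g(0)|$ on $[-4k,4k]$, then $|g(0)|\le2|g(1)|$.*
2. *For $r\ge1$ we have $\|g\|_{L_\infty[-r,r]}\le(6r)^k\|g\|_{L_\infty[-1,1]}$.*

**Proof:** For the first part we may assume $g(0)=1$. Write $g(t)g(-t)=f(t^2)$. The polynomial $f$ has degree less than $k$, and $|f|\le1=f(0)$ on $[0,16k^2]$. Lemma 2.1 gives $|f'|\le\frac12$ on $[0,1]$. Hence $|g(1)|\ge|f(1)|\ge\frac12$.

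For the second part, interpolate $g$ at the nodes $-1+2j/k$, $0\le j\le k$. On $[-r,r]$ the $j$-th Lagrange polynomial has modulus at most $(kr)^k/(j!\,(k-j)!)$. These bounds add up to $(2kr)^k/k!\le(2er)^k$. $\square$

The first part requires a maximum well inside the domain. We produce one by multiplying with a weight.

**Theorem 4.2** *Let $k\ge2$ and $400kh\le\sigma R$, and let $X\subset\Omega$ be $h$-dense. For every $u\in\mathcal H(\Omega)$,*
$$M_0\le(32/\sigma)^k\Big(\|u\|_{\ell_\infty(X)}+(1100h/\sigma)^kM_k\Big).$$

**Proof:** Fix $x\in\Omega$ with $u(x)\ne0$, and let $P$ be the Taylor polynomial of $u$ at $x$ of order $k-1$. Put $\rho=400kh$, and let $a$ be the center of $B:=B_x(\rho)\subset\Omega$. Define
$$w(y):=1-|y-a|^2/\rho^2,\qquad Q:=Pw^k,$$
and choose $y_0\in B$ with $|Q(y_0)|=S:=\max_B|Q|>0$.

For $|y-a|\le\rho/2$ we have $w(y)\ge3/4$, and so $|P(y)|\le(4/3)^kS$. The second part of Lemma 4.1, applied on lines through $a$, gives
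$$|P(y)|\le(16r)^kS\qquad\text{for }|y-a|\le r\rho,\ r\ge1.\tag{8}$$
With $y=y_0$ and $r=1$ this shows $w(y_0)\ge1/16$. Since $w(y)\le2(1-|y-a|/\rho)$, the distance from $y_0$ to $\partial B$ is at least $\rho/32\ge12kh$.

Choose $z\in X$ with $|z-y_0|\le h$. The polynomial $g(t)=Q(y_0+t(z-y_0))$ has degree less than $3k$, and $|g|\le|g(0)|$ on $[-12k,12k]$. The first part of Lemma 4.1 yields $S\le2|Q(z)|\le2|P(z)|$. By (3) we may use (8) with $y=x$ and $r=1/\sigma$, so
$$|u(x)|=|P(x)|\le(16/\sigma)^kS\le(32/\sigma)^k|P(z)|.$$
Finally, by (3) and Taylor's formula on the segment from $x$ to $z$,
$$|P(z)-u(z)|\le\frac{(\rho/\sigma)^k}{k!}M_k\le(400e\,h/\sigma)^kM_k\le(1100h/\sigma)^kM_k.\qquad\square$$

**Theorem 4.3** *Under the assumptions of Theorem 3.2 there are $C,\tilde C,h_0>0$, depending only on the parameters listed there, with the following property. For all $h\le h_0$, all $h$-dense $X\subset\Omega$ and all $u\in\mathcal H(\Omega)$,*
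$$\|D^\alpha u\|_{L_q(\Omega)}\le\begin{cases}e^{C\log(h)/h}\|u\|_{\mathcal H(\Omega)}+e^{\tilde C/h}\|u\|_{\ell_\infty(X)}&\text{if }s=1-\epsilon<1,\\[3pt] e^{-C/h^{1/s}}\|u\|_{\mathcal H(\Omega)}+e^{\tilde C/h^{1/s}}\|u\|_{\ell_\infty(X)}&\text{if }s\ge1.\end{cases}$$
*In the first case one can take $C=\epsilon\sigma R/500$ and $\tilde C=R/100$.*

**Proof:** Let $m$ and $V$ be as before, and suppose $k\ge2$, $h\le1$ and $400kh\le\sigma R$. Inequality (4) involves no data, so we may use it with $h/k$ in place of $h$. The corresponding $\tau$ is at most $(14h/\sigma)^k$. With Theorem 4.2 and (2) we obtain
$$\|D^\alpha u\|_{L_q(\Omega)}\le V(k/h)^m\Big((A_2hk^s)^k\|u\|_{\mathcal H(\Omega)}+(32/\sigma)^k\|u\|_{\ell_\infty(X)}\Big),$$
where $A_2=32\cdot1100\,A/\sigma^2$. The factor $V(k/h)^m$ grows at most like a power of $1/h$, so the exponentials below absorb it for small $h$.

If $s=1-\epsilon$, take $k=\lfloor\sigma R/(400h)\rfloor$. Then
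$$k\log(A_2hk^s)=\Big(\frac{\epsilon\sigma R}{400}+o(1)\Big)\frac{\log h}h,\qquad k\log\frac{32}\sigma\le\frac{3R}{400h},$$
where we used $\sigma\log(32/\sigma)\le3$ for $0<\sigma\le1/2$. This proves the first case.

If $s\ge1$, put $b=\min\{\sigma R/400,\ 1/(eA_2)\}$ and take $k=\lfloor(b/h)^{1/s}\rfloor$. Then $hk\le hk^s\le b$ and $(A_2hk^s)^k\le e^{-k}$. The second case follows with $C=\frac12b^{1/s}$ and $\tilde C=2b^{1/s}\log(32/\sigma)$. $\square$

**Remark 4.4** Theorem 4.3 with $\alpha=0$ contains [10, Theorem 4.5]. Let $\Omega$ be the interior of a compact cube of side $L$. By inscribing a cone in an orthant, we see that the cone condition holds with $R=L/4$ and $\sin\phi=1/\sqrt d$. If $X$ has fill distance $h$ in the compact cube, then $X\cap\Omega$ is $h$-dense in $\Omega$, and the theorem applies.

For $s<1$ we get $C=\epsilon L/(2000(1+\sqrt d))$. The constant produced by the proof in [10] is at most $\epsilon L/\gamma_d$, where $\gamma_d\ge2^dd!$ is the constant of Madych and Nelson.

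## 5 Application to Smoothed Interpolation

We illustrate Theorem 4.3 with the argument of [14] and [10, Section 6]. Suppose that $\mathcal H(\Omega)$ is a Hilbert space satisfying (1), and let $f\in\mathcal H(\Omega)$. For $\lambda>0$ let $f_\lambda$ minimize
$$\sum_{z\in X}|g(z)-f(z)|^2+\lambda\|g\|_{\mathcal H(\Omega)}^2$$
over $g\in\mathcal H(\Omega)$. Let $f_0$ be the interpolant of least norm.

**Corollary 5.1** *Let $s=1-\epsilon<1$, $C=\epsilon\sigma R/500$ and $\tilde C=R/100$, and let $h_0$ be as in Theorem 4.3. For all $\lambda\ge0$ and all $X$ with fill distance $h\le h_0$,*
$$\|D^\alpha(f-f_\lambda)\|_{L_q(\Omega)}\le\Big(2e^{C\log(h)/h}+\sqrt\lambda\,e^{\tilde C/h}\Big)\|f\|_{\mathcal H(\Omega)}.$$

**Proof:** Comparison with $g=f$ gives $\|f_\lambda\|_{\mathcal H(\Omega)}\le\|f\|_{\mathcal H(\Omega)}$ and $\|f-f_\lambda\|_{\ell_\infty(X)}\le\sqrt\lambda\,\|f\|_{\mathcal H(\Omega)}$. Apply Theorem 4.3 to $u=f-f_\lambda$. $\square$

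The native space of a Gaussian kernel is an example, with $\epsilon=1/2$ [10, Section 5]. The constants $C$ and $\tilde C$ then depend only on the cone, although $h_0$ may still depend on the dimension.

## A Embedding Constants

For completeness we include the classical proof of the Sobolev embedding behind (2).

**Lemma A.1** *Assume (1). Then all $M_j$ are finite for $u\in\mathcal H(\Omega)$, and (2) holds with a constant $A$ depending only on $d,p,R,\phi,m,s$ and $C_E$.*

**Proof:** Let $v$ be smooth, $x\in\Omega$, and $y$ a unit vector with $y\cdot\xi(x)\ge\cos\phi$. The function $g(r)=(1-r/R)^dv(x+ry)$ vanishes to order $d$ at $R$. Taylor's formula at $R$ gives
$$|v(x)|=|g(0)|\le\int_0^R|g^{(d)}(r)|\,r^{d-1}\,dr\le c_{d,R}\sum_{|\beta|\le d}\int_0^R|D^\beta v(x+ry)|\,r^{d-1}\,dr .$$
Averaging over $y$ turns the right-hand side into an integral over $K(x)$ in polar coordinates. Hölder's inequality then gives $|v(x)|\le c\|v\|_{W_p^d(\Omega)}$, with $c$ depending only on $d,p,R,\phi$. Consequently
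$$M_j\le d^j\max_{|\beta|=j}\|D^\beta u\|_{L_\infty(\Omega)}\le c\,d^j\|u\|_{W_p^{j+d}(\Omega)}<\infty .$$
With $l=m+d$, assumption (1) yields
$$N_k\le c\,d^{k+m}C_E^{k+l}(k+l)^{s(k+l)}\|u\|_{\mathcal H(\Omega)}.$$
This implies (2), because $1\le(k+l)^{k+l}/k^k\le e^l(k+l)^l\le e^l(1+l)^{lk}$. $\square$

## References

[1] J. Duchon, *Sur l'erreur d'interpolation des fonctions de plusieurs variables par les $D^m$-splines*, RAIRO Anal. Numér., 12 (1978), pp. 325–334.

[2] A. Gorny, *Contribution à l'étude des fonctions dérivables d'une variable réelle*, Acta Math., 71 (1939), pp. 317–358.

[3] K. Jetter, J. Stöckler, and J. D. Ward, *Error estimates for scattered data interpolation on spheres*, Math. Comp., 68 (1999), pp. 733–747.

[4] M. B. Lee and J. Yoon, *Sampling inequalities for infinitely smooth radial basis functions and its application to error estimates*, Appl. Math. Lett., 36 (2014), pp. 40–45.

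[5] W. R. Madych and S. A. Nelson, *Bounds on multivariate polynomials and exponential error estimates for multiquadric interpolation*, J. Approx. Theory, 70 (1992), pp. 94–114.

[6] W. R. Madych and E. H. Potter, *An estimate for multivariate interpolation*, J. Approx. Theory, 43 (1985), pp. 132–139.

[7] H. N. Mhaskar and E. B. Saff, *Where does the sup norm of a weighted polynomial live?*, Constr. Approx., 1 (1985), pp. 71–91.

[8] F. J. Narcowich, J. D. Ward, and H. Wendland, *Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting*, Math. Comp., 74 (2005), pp. 743–763.

[9] A. Olevskii and A. Ulanovskii, *On Beurling's sampling theorem in $\mathbb R^n$*, arXiv:1106.0576 (2011).

[10] C. Rieger and B. Zwicknagl, *Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning*, Adv. Comput. Math., 32 (2010), pp. 103–129. Numbering and constants refer to MPI MIS Preprint 151/2006, revised April 2008.

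[11] C. Rieger and B. Zwicknagl, *Improved exponential convergence rates by oversampling near the boundary*, Constr. Approx., 39 (2014), pp. 323–341.

[12] S. B. Stechkin, *Best approximation of linear operators*, Mat. Zametki, 1 (1967), pp. 137–148.

[13] H. Wendland, *Local polynomial reproduction and moving least squares approximation*, IMA J. Numer. Anal., 21 (2001), pp. 285–300.

[14] H. Wendland and C. Rieger, *Approximate interpolation with applications to selecting smoothing parameters*, Numer. Math., 101 (2005), pp. 729–748.

[15] Y. Yomdin, *Remez-type inequality for smooth functions*, arXiv:1306.3641 (2013).
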